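\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{myrek}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\bf The Price of Orthogonality for Oriented Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a real third-order tensor has CP rank $r$ and its frontal slices span a space of dimension $m$, then the oriented singular value decomposition (O-SVD) writes it as a sum of at most $mr$ mutually orthogonal rank-1 terms. We prove two lower bounds showing that the factor $m$ is needed in the worst case. First, when $m\ge2$ and $2^{m-1}$ divides $r$, an explicit tensor of CP rank $r$ requires at least $(m+1)r/2$ terms in every real orthogonal decomposition. In this range, no orthogonal decomposition improves the worst-case count of the O-SVD by a factor of two. Second, for all $m\le r$, order $mr$ terms are required in the worst case by orthogonal decompositions obtained by recursively splitting one mode at a time. This class contains the O-SVD, the higher order SVD and the tensor-train rank-1 SVD. For this class, the worst-case number of terms for CP rank $r$ is $\Theta(r^2)$ in order three and $\Theta(r^{d-1})$ in each fixed order $d\ge3$. We also show that the truncated and the randomized O-SVD, using $mr$ terms, are quasi-optimal against all approximations of CP rank $r$ with $m$ independent slices.
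\end{abstract}

\section{Introduction}

The singular value decomposition (SVD) of a matrix has mutually orthogonal terms, and it has as few terms as possible. For tensors these two properties belong to different decompositions \cite{KoldaBader}. The CANDECOMP/PARAFAC (CP) decomposition is the shortest, but its terms can be large and nearly cancel. Orthogonal decompositions \cite{Kolda} have no cancellation, and their truncation errors can be read off from the discarded weights. The higher order SVD (HOSVD) \cite{HOSVD}, the T-SVD with a unitary transform \cite{KilmerMartin,KHAN} and the tensor-train rank-1 SVD (TTr1SVD) \cite{BLW} are all of the second kind.

The oriented SVD (O-SVD) of Zeng and Ng \cite{ZengNg} is meant for tensors whose frontal slices span a space of small dimension $m$. Ding, Wei and Xie \cite{DWX} identified it with the third-order TTr1SVD, so that it is an orthogonal rank-1 decomposition, and introduced a truncated version (TO-SVD) and a randomized version (RO-SVD). The purpose of these methods is compression, so the number of terms matters. For a tensor of CP rank $r$, the O-SVD can use up to $mr$ terms. This raises the question of whether a better transform, an adaptive order of the modes, or an entirely different orthogonal decomposition could remove the factor $m$.

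Batselier, Liu and Wong \cite{BLW} already asked whether the TTr1SVD can produce minimal orthogonal decompositions. Zeng \cite{Zeng} showed that the orthogonal rank exceeds the CP rank when the factor matrices have full column rank and the terms are not orthogonal. His argument gives a gap of at least one. Li, Nakatsukasa, Soma and Uschmajew \cite{LNSU} computed the orthogonal rank of the tensors arising from the Hurwitz problem. Larger gaps follow from fast matrix multiplication. The tensor of $n\times n$ matrix multiplication has spectral norm $1$ and squared Frobenius norm $n^3$ \cite{Derksen}, so the bound $\omega\le 9/4$ \cite{OpenAI} yields tensors of CP rank at most $r$ and orthogonal rank at least $r^{4/3-o(1)}$. Rectangular products give a ratio of $m^{1-\varepsilon}$ (Remark \ref{rem:rect}). Neither reaches the order of the upper bound $mr$.

In this paper we prove two lower bounds of that order. Let $F(m,r)$ be the largest orthogonal rank of a real third-order tensor, of any size, with CP rank at most $r$ and at most $m$ independent frontal slices. The first result (Theorem \ref{thm:main}) is
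\begin{equation}\label{eq:intro1}
\frac{(m+1)\,r}{2}\;\le\; F(m,r)\;\le\; mr \qquad\text{if $m\ge 2$ and $2^{m-1}$ divides $r$.}
\end{equation}
It covers all real orthogonal decompositions, however they are computed, and it has a version for approximation. The proof rests on the observation that a standard family of anticommuting matrices is formed by the commutators of one fixed matrix with diagonal matrices. The tensor with these slices therefore has small CP rank, although its orthogonal rank is large.

The second result needs no condition beyond $m\le r$, but it concerns \emph{recursive} decompositions. These are obtained by repeatedly splitting a tensor along one mode, where the mode and the splitting can be chosen freely at every step. All the SVD-type decompositions named above are recursive. If $F_{\rm rec}(m,r)$ denotes the analogue of $F(m,r)$ for orthogonal recursive decompositions, then (Corollary \ref{cor:open})
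\begin{equation}\label{eq:intro2}
c\,mr\;\le\;F_{\rm rec}(m,r)\;\le\; mr\qquad\text{for all } 1\le m\le r,
\end{equation}
with an absolute constant $c>0$. Thus the gap to the CP rank is quadratic for this class. In order $d$ the worst case is $\Theta(r^{d-1})$, with constants depending on $d$. We deduce this from a statement about almost every tensor (Theorem \ref{thm:rec}). In order three it says that a generic sum of $36n$ rank-1 tensors of size $n\times n\times m$, $m\le n$, needs at least $mn/192$ terms in every recursive decomposition, even a non-orthogonal or complex one. The O-SVD uses at most $mn$.

We do not prove the quadratic bound for arbitrary orthogonal decompositions, and we do not determine the best constant in \eqref{eq:intro1} for $m\ge3$.

Section \ref{sec:pre} fixes notation and records two elementary lemmas. Section \ref{sec:upper} gives the upper bounds for the O-SVD, TO-SVD and RO-SVD. Section \ref{sec:arb} treats arbitrary orthogonal decompositions, and Section \ref{sec:rec} treats recursive ones. Section \ref{sec:con} concludes.

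\section{Preliminaries}\label{sec:pre}

We write $\bs a$, $\bs A$ and $\cA$ for vectors, matrices and tensors. They are real unless stated otherwise. The symbols $\circ$, $\otimes$ and $\times_i$ denote the outer, Kronecker and mode-$i$ products. The mode-$i$ unfolding of $\cA$ is $\bs A_{(i)}$, and $\rank_i(\cA)$ is its rank. For $\cA\in\R^{I_1\times I_2\times I_3}$ and $\bs\xi\in\R^{I_3}$ we put
\[
\cA(\bs\xi)=\sum_{j=1}^{I_3}\xi_j\,\cA(:,:,j).
\]

\begin{mydef}[CP rank and orthogonal rank \cite{Kolda}]
The CP rank $\rank(\cA)$ is the least $s$ such that $\cA=\sum_{l=1}^s\sigma_l\cT_l$ with rank-1 tensors $\cT_l$ of unit Frobenius norm. The orthogonal rank $\rank_\perp(\cA)$ is the least such $s$ when we also require $\langle\cT_k,\cT_l\rangle=0$ for $k\ne l$.
\end{mydef}

\begin{mydef}[Spectral norm]
The spectral norm $\|\cA\|_2$ is the maximum of $|\langle\cA,\cT\rangle|$ over rank-1 tensors $\cT$ of unit Frobenius norm. In order three it equals $\max_{\|\bs\xi\|_2=1}\|\cA(\bs\xi)\|_2$.
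\end{mydef}

The first lemma is the usual link between these notions; compare \cite[Sections 1.2 and 2.1]{LNSU}.

\begin{mylem}\label{lem:witness}
If $\rank_\perp(\cB)\le s$, then for every tensor $\cS$ of the same size,\\
{\rm(1)} $\langle\cB,\cS\rangle^2\le s\,\|\cB\|_F^2\,\|\cS\|_2^2$;\\
{\rm(2)} $\|\cS-\cB\|_F^2\ge\|\cS\|_F^2-s\,\|\cS\|_2^2$.
\end{mylem}
\begin{proof}
Let $\cB=\sum_l\sigma_l\cT_l$ with at most $s$ orthonormal rank-1 tensors $\cT_l$. Then $\sum_l\sigma_l^2=\|\cB\|_F^2$ and $\sum_l\langle\cT_l,\cS\rangle^2\le s\|\cS\|_2^2$. The Cauchy--Schwarz inequality gives (1). The squared distance from $\cS$ to the span of the $\cT_l$ is $\|\cS\|_F^2-\sum_l\langle\cT_l,\cS\rangle^2$, which gives (2).
\end{proof}

The second lemma is a form of the transcendence degree method of algebraic complexity \cite[Chapter 5]{BCS}.

\begin{mylem}\label{lem:trdeg}
Let the entries of $\bs x\in\C^N$ be algebraically independent over a field $\mathbb F\subset\C$, and let $\mathbb K\subset\C$ be generated over $\mathbb F$ by $t$ numbers. If $\bs L\bs x=\bs b$, where $\bs L$ and $\bs b$ have entries in $\mathbb K$, then $\rank(\bs L)\le t$.
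\end{mylem}
\begin{proof}
By Gaussian elimination, $\mathbb K(\bs x)$ is generated over $\mathbb K$ by $N-\rank(\bs L)$ entries of $\bs x$. Its transcendence degree over $\mathbb F$ is therefore at most $t+N-\rank(\bs L)$. It is also at least $N$.
\end{proof}

\section{O-SVD and CP Rank}\label{sec:upper}

This section contains the upper bounds against which the later results are measured.

\subsection{The Number of Terms of the O-SVD}

Let $m=\rank_3(\cA)$, and let $\bs u_1,\dots,\bs u_m$ be orthonormal left singular vectors of $\bs A_{(3)}$ for its nonzero singular values. The O-SVD \cite{ZengNg,DWX} starts from
\begin{equation}\label{eq:osvd}
\cA=\sum_{i=1}^m\cA(\bs u_i)\circ\bs u_i
\end{equation}
and replaces each matrix $\cA(\bs u_i)$ by its SVD. The resulting rank-1 terms are mutually orthogonal.

\begin{mylem}\label{lem:upper}
The O-SVD of $\cA$ has at most $\rank_3(\cA)\rank(\cA)$ nonzero terms.
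\end{mylem}
\begin{proof}
If $\cA=\sum_{j=1}^r\bs x_j\circ\bs y_j\circ\bs z_j$, then $\cA(\bs\xi)=\sum_{j=1}^r(\bs\xi^T\bs z_j)\,\bs x_j\bs y_j^T$ has rank at most $r$ for every $\bs\xi$.
\end{proof}

For a tensor of order $d$, the TTr1SVD applies the step \eqref{eq:osvd} successively in modes $d,\dots,3$ and finishes with matrix SVDs. By the same argument, its number of nonzero terms is at most
\begin{equation}\label{eq:ttr1}
\rank(\cA)\prod_{i=3}^d\rank_i(\cA)\le\rank(\cA)^{d-1}.
\end{equation}

\subsection{TO-SVD, RO-SVD and Their Error Analysis}

Given target ranks $k_1$ and $k_2$, the TO-SVD of \cite{DWX} first computes the rank-$k_1$ truncated SVD $\bs U\bs U^T\bs A_{(3)}$, where $\bs U=[\bs u_1,\dots,\bs u_{k_1}]$. It then computes the rank-$k_2$ truncated SVD $\widehat{\bs A}_i$ of each $\cA(\bs u_i)$, and returns $\widehat\cA=\sum_i\widehat{\bs A}_i\circ\bs u_i$. This is a sum of at most $k_1k_2$ orthogonal rank-1 terms.

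The RO-SVD replaces each truncated SVD by a randomized SVD \cite{HMT} with an independent Gaussian test matrix, oversampling $p\ge2$ and any fixed number of power iterations. We use the following known bound \cite{ZSKA}, also stated in \cite[Theorem 4.1]{DWX}. If $k+p$ does not exceed either dimension of $\bs M$, then the rank-$k$ randomized SVD $\widehat{\bs M}=\bs U_k\bs U_k^T\bs M$ satisfies
\begin{equation}\label{eq:rsvd}
\mathbb E\,\|\bs M-\widehat{\bs M}\|_F^2\le\Big(1+\frac{k}{p-1}\Big)\min_{\rank(\bs N)\le k}\|\bs M-\bs N\|_F^2 .
\end{equation}

\begin{mythm}\label{thm:upper}
Let $\cA,\cB\in\R^{I_1\times I_2\times I_3}$ with $\rank_3(\cB)\le k_1$ and $\rank(\cB)\le k_2$. The TO-SVD of $\cA$ satisfies $\|\cA-\widehat\cA\|_F^2\le2\|\cA-\cB\|_F^2$. If $k_1+p\le\min\{I_3,I_1I_2\}$ and $k_2+p\le\min\{I_1,I_2\}$, then the RO-SVD satisfies
\begin{equation}\label{eq:quasi}
\mathbb E\,\|\cA-\widehat\cA\|_F^2\le\Big(2+\frac{k_1+k_2}{p-1}\Big)\|\cA-\cB\|_F^2 .
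\end{equation}
\end{mythm}
\begin{proof}
Since the $\bs u_i$ are orthonormal,
\[
\|\cA-\widehat\cA\|_F^2=\|(\bs I-\bs U\bs U^T)\bs A_{(3)}\|_F^2+\sum_{i=1}^{k_1}\|\cA(\bs u_i)-\widehat{\bs A}_i\|_F^2 .
\]
For the first term, apply \eqref{eq:rsvd} with $\bs N=\bs B_{(3)}$. For the sum, condition on $\bs U$ and apply \eqref{eq:rsvd} with $\bs N=\cB(\bs u_i)$, which has rank at most $k_2$. Then use $\sum_i\|(\cA-\cB)(\bs u_i)\|_F^2\le\|\cA-\cB\|_F^2$. For the TO-SVD, the Eckart--Young theorem takes the place of \eqref{eq:rsvd}.
\end{proof}

\section{Arbitrary Orthogonal Decompositions}\label{sec:arb}

\subsection{Orthogonal Slices from a Commutator}

The matrices $\bs\Gamma_j$ in the next proof are the Jordan--Wigner matrices \cite{JW}. Their sum is the signed adjacency matrix of the hypercube used by Huang \cite{Huang}, and property (1) below is classical. Property (2) is what controls the CP rank.

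\begin{mylem}\label{lem:cube}
Let $k\ge1$, and let $h$ be a positive multiple of $2^{k-1}$. There are $h\times h$ matrices $\bs C,\bs H_1,\dots,\bs H_k$, and diagonal matrices $\bs E_j,\bs O_j$ with diagonal entries $\pm1$, such that\\
{\rm(1)} $\sum_j\xi_j\bs H_j$ is orthogonal for every unit vector $\bs\xi\in\R^k$;\\
{\rm(2)} $\bs H_j=\bs C\bs O_j-\bs E_j\bs C$ for $j=1,\dots,k$.
\end{mylem}
\begin{proof}
Both properties are preserved by block diagonal sums, so assume $h=2^{k-1}$. Index the standard basis of $\R^{2h}$ by $u\in\{0,1\}^k$, and let $u^{(j)}$ be $u$ with its $j$th bit flipped. Define
\[
\bs\Gamma_j\bs e_u=(-1)^{u_1+\cdots+u_{j-1}}\bs e_{u^{(j)}},\qquad
\bs\Sigma_j\bs e_u=(-1)^{u_j}\bs e_u .
\]
Each $\bs\Gamma_j$ is symmetric and $\bs\Gamma_j^2=\bs I$. For $i<j$, flipping bit $i$ changes the sign in $\bs\Gamma_j$, whereas flipping bit $j$ leaves the sign in $\bs\Gamma_i$ unchanged. Hence $\bs\Gamma_i\bs\Gamma_j=-\bs\Gamma_j\bs\Gamma_i$, and
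\begin{equation}\label{eq:cliff}
\Big(\sum_j\xi_j\bs\Gamma_j\Big)^2=\|\bs\xi\|_2^2\,\bs I .
\end{equation}
The matrix $\bs\Sigma_j$ anticommutes with $\bs\Gamma_j$ and commutes with $\bs\Gamma_i$ for $i\neq j$. So $\bs K=\frac12\sum_i\bs\Gamma_i\bs\Sigma_i$ satisfies
\begin{equation}\label{eq:comm}
\bs K\bs\Sigma_j-\bs\Sigma_j\bs K=\tfrac12\big(\bs\Gamma_j\bs\Sigma_j^2-\bs\Sigma_j\bs\Gamma_j\bs\Sigma_j\big)=\bs\Gamma_j .
\end{equation}
Now list the $u$ of even parity before those of odd parity. Then
\[
\bs\Gamma_j=\begin{bmatrix}\bs 0&\bs H_j\\ \bs H_j^T&\bs 0\end{bmatrix},\qquad
\bs\Sigma_j=\begin{bmatrix}\bs E_j&\bs 0\\ \bs 0&\bs O_j\end{bmatrix}.
\]
Let $\bs C$ be the upper right block of $\bs K$. The upper left block of \eqref{eq:cliff} gives (1), and the upper right block of \eqref{eq:comm} gives (2).
\end{proof}

\subsection{The Lower Bound}

\begin{mythm}\label{thm:main}
Let $m\ge2$ and $r\ge1$.\\
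{\rm(1)} If $2^{m-1}$ divides $r$, there is $\cA\in\R^{r\times r\times m}$ with
\[
\rank(\cA)=r\qquad\text{and}\qquad\rank_\perp(\cA)\ge\frac{(m+1)\,r}{2}.
\]
{\rm(2)} If $2^m$ divides $r$, there is a nonzero $\cH\in\R^{(r/2)\times(r/2)\times m}$ with $\rank(\cH)\le r$ such that, for every integer $0\le s\le mr/2$,
\[
\min_{\rank_\perp(\cB)\le s}\frac{\|\cH-\cB\|_F^2}{\|\cH\|_F^2}=1-\frac{2s}{mr}.
\]
The minimum is attained by keeping any $s$ terms of the O-SVD of $\cH$.\\
Both statements remain true when the tensors are padded with zeros.
\end{mythm}
\begin{proof}
\textbf{Part I.} Apply Lemma \ref{lem:cube} with $k=m-1$ and $h=r/2$. Fix $\varepsilon>0$ with $\delta:=(m-1)r\varepsilon^2\le1$. For $j=1,\dots,m-1$, put
\[
\cA(:,:,j)=\begin{bmatrix}\varepsilon\bs E_j&\bs H_j\\ \bs 0&\varepsilon\bs O_j\end{bmatrix},\qquad
\cS(:,:,j)=\begin{bmatrix}\bs 0&\bs H_j\\ -\bs H_j^T&\bs 0\end{bmatrix},
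\]
and let $\cA(:,:,m)=\cS(:,:,m)=\bs I_r$. By Lemma \ref{lem:cube}(2),
\[
\cA(:,:,j)=\bs P\begin{bmatrix}\varepsilon\bs E_j&\bs 0\\ \bs 0&\varepsilon\bs O_j\end{bmatrix}\bs P^{-1}
\quad (j<m),\qquad
\bs P=\begin{bmatrix}\bs I&\varepsilon^{-1}\bs C\\ \bs 0&\bs I\end{bmatrix}.
\]
All slices of $\cA$ are thus diagonalized by $\bs P$, so $\rank(\cA)\le r$. Equality holds because one slice is $\bs I_r$.

The matrix $\cS(\bs\xi)-\xi_m\bs I$ is skew-symmetric. By Lemma \ref{lem:cube}(1), its square is $-(\xi_1^2+\cdots+\xi_{m-1}^2)\bs I$. Therefore $\cS(\bs\xi)^T\cS(\bs\xi)=\|\bs\xi\|_2^2\bs I$, and $\|\cS\|_2=1$. Let $N=(m+1)h$. Since $\|\bs H_j\|_F^2=h$,
\[
\langle\cA,\cS\rangle=(m-1)h+2h=N,\qquad\|\cA\|_F^2=N+\delta .
\]
Lemma \ref{lem:witness}(1) now gives $\rank_\perp(\cA)\ge N^2/(N+\delta)>N-\delta\ge N-1$. As $N$ is an integer, $\rank_\perp(\cA)\ge N$.

\textbf{Part II.} Apply Lemma \ref{lem:cube} with $k=m$ and $h=r/2$, and let $\cH(:,:,j)=\bs H_j$. Since $\bs O_j$ and $\bs E_j$ are diagonal, the tensors with slices $\bs C\bs O_j$ and $\bs E_j\bs C$ each have CP rank at most $h$. Hence $\rank(\cH)\le r$. Moreover $\|\cH\|_2=1$ and $\|\cH\|_F^2=mh$, so Lemma \ref{lem:witness}(2) gives $\|\cH-\cB\|_F^2\ge mh-s$. Each matrix $\cH(\bs u_i)$ in \eqref{eq:osvd} is orthogonal. The O-SVD therefore consists of $mh$ orthonormal terms of weight $1$, and keeping $s$ of them gives equality.

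Padding with zeros changes none of the ranks, norms or inner products used in these estimates.
\end{proof}

Lemma \ref{lem:upper} and Theorem \ref{thm:main}(1) prove \eqref{eq:intro1}. They also show that the number $k_1k_2$ of terms in Theorem \ref{thm:upper} cannot be halved.

\begin{mycor}
Let $k_1\ge2$, let $2^{k_1-1}$ divide $k_2$, and let $I_1,I_2\ge k_2$ and $I_3\ge k_1$. No deterministic or randomized method that always returns fewer than $(k_1+1)k_2/2$ real orthogonal rank-1 terms satisfies \eqref{eq:quasi} for all $\cA,\cB$ as in Theorem \ref{thm:upper}, whatever finite constant is put on the right-hand side.
\end{mycor}
\begin{proof}
Take $\cA=\cB$ to be the padded tensor of Theorem \ref{thm:main}(1). The right-hand side is zero, while the error is always positive.
\end{proof}

In order $d$, the bound \eqref{eq:ttr1} is attained up to a factor smaller than $2^{d-2}$.

\begin{mycor}
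Let $d\ge3$, $m_3,\dots,m_d\ge2$ and $r=\prod_{i=3}^d2^{m_i-1}$. There is a real $r\times r\times m_3\times\cdots\times m_d$ tensor of CP rank $r$ and orthogonal rank at least $r\prod_{i=3}^d(m_i+1)/2$.
\end{mycor}
\begin{proof}
Let $\cA_i,\cS_i,N_i$ be as in Part I, with $m_i$ slices of size $2^{m_i-1}$. Define $\cA$ and $\cS$ by their contractions in modes $3,\dots,d$:
\[
\cA(\bs\xi_3,\dots,\bs\xi_d)=\bigotimes_i\cA_i(\bs\xi_i),\qquad
\cS(\bs\xi_3,\dots,\bs\xi_d)=\bigotimes_i\cS_i(\bs\xi_i).
\]
A fixed similarity makes the first matrix diagonal, and each diagonal entry is a product of linear forms in $\bs\xi_3,\dots,\bs\xi_d$. One contraction is $\bs I_r$. Hence $\rank(\cA)=r$. Also $\|\cS\|_2=1$ and $\langle\cA,\cS\rangle=\prod_iN_i$, while $\|\cA\|_F^2\to\prod_iN_i$ as $\varepsilon\to0$. Apply Lemma \ref{lem:witness}(1) with $\varepsilon$ small.
\end{proof}

\subsection{An Example and Some Comparisons}

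For $m=3$, $r=4$ and $\varepsilon=1/3$, the tensor $3\cA$ of Theorem \ref{thm:main}(1) has the slices
\[
\begin{bmatrix}1&0&3&0\\0&-1&0&3\\0&0&-1&0\\0&0&0&1\end{bmatrix},\qquad
\begin{bmatrix}1&0&0&3\\0&-1&-3&0\\0&0&1&0\\0&0&0&-1\end{bmatrix},\qquad 3\bs I_4 .
\]
They are simultaneously diagonalizable, so the CP rank is $4$. Here $\langle3\cA,\cS\rangle=24$ and $\|3\cA\|_F^2=80$. Every orthogonal decomposition thus has at least $\lceil24^2/80\rceil=8$ terms.

\begin{myrek}
Exact orthogonality is not needed for the lower bound. If $\cH=\sum_{l=1}^s\sigma_l\cT_l$ with unit rank-1 tensors $\cT_l$, then $\|\cH\|_F^2\le\sum_l|\sigma_l|$. Any decomposition with $\sum_l\sigma_l^2\le\kappa\|\cH\|_F^2$ therefore has $s\ge mr/(2\kappa)$ terms.
\end{myrek}

\begin{myrek}
For two slices the O-SVD count is asymptotically exact. Let $h$ be even, and take the tensor with slices $\bs H_1,\bs H_2$ from Lemma \ref{lem:cube} with $k=2$. Add a zero column to each slice. Almost every real $h\times(h+1)\times2$ tensor has CP rank $h+1$ \cite{tBK}. By Lemma \ref{lem:witness}(1), all tensors close enough to ours have orthogonal rank at least $2h$. Hence $2r-2\le F(2,r)\le2r$ for odd $r\ge3$.
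\end{myrek}

\begin{myrek}\label{rem:rect}
In Theorem \ref{thm:main} the rank $r$ is exponential in $m$. Two known results give a weaker ratio with $r$ polynomial in $m$. There is $\mathcal G\in\R^{m\times m\times m}$ with $\|\mathcal G\|_2=1$ and $\|\mathcal G\|_F^2\ge c\,m^2$, where $c>0$ is absolute \cite[Section 2.4]{LNSU}. The tensor with slices $\mathcal G(:,:,j)\otimes\bs I_{m^k}$ has orthogonal rank at least $c\,m^{k+2}$ by Lemma \ref{lem:witness}. Its CP rank is at most that of $m\times m$ by $m\times m^k$ matrix multiplication. Given $\varepsilon>0$, the latter is $O(m^{k+1+\varepsilon})$ for a suitable fixed $k$ \cite{LR}. The ratio of the two ranks is then $\Omega(m^{1-\varepsilon})$.
\end{myrek}

\section{Recursive Decompositions}\label{sec:rec}

We now obtain a bound of order $mr$ for all $m\le r$ by using the way in which SVD-type decompositions are built. The proof is the same in every order $d\ge3$. For a tuple $M=(\bs M_1,\dots,\bs M_d)$ of complex matrices of compatible sizes, write
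\[
\cA_M=\cA\times_1\bs M_1\cdots\times_d\bs M_d,\qquad
w(M)=(\rank\bs M_1,\dots,\rank\bs M_d).
\]

\begin{mydef}[Recursive decomposition]\label{def:rec}
A recursive decomposition of $\cA$ is a finite rooted binary tree whose nodes are labelled by tuples of complex square matrices, such that\\
{\rm(1)} the root is labelled by $(\bs I,\dots,\bs I)$;\\
{\rm(2)} the two children of an inner node $M$ are obtained by choosing one mode $i$ and replacing $\bs M_i$ by $\bs M_i'$ and by $\bs M_i''$, where $\bs M_i'+\bs M_i''=\bs M_i$;\\
{\rm(3)} at every leaf $M$, the tensor $\cA_M$ is zero or has rank one.\\
Its terms are the nonzero tensors $\cA_M$ at the leaves. It is called orthogonal if all matrices in the tree are real orthogonal projectors.
\end{mydef}

The tensor at a node is the sum of the terms below it. In particular, all terms add up to $\cA$. Leaves with $\cA_M=0$ are not counted. In an orthogonal recursive decomposition, $\bs M_i'$ and $\bs M_i''$ project onto orthogonal subspaces of the range of $\bs M_i$, so the terms are mutually orthogonal.

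The O-SVD splits mode 3 by the projectors $\bs u_i\bs u_i^T$ and then splits mode 1 of each piece along its left singular vectors. The TTr1SVD proceeds in the same way. The HOSVD splits every mode along one basis, and its terms correspond to the nonzero core entries. These three are orthogonal recursive decompositions. The T-SVD with any invertible transform $\bs T$, including the Fourier matrix, is recursive too: it begins by splitting mode 3 by the matrices $\bs T^{-1}\bs e_i\bs e_i^T\bs T$. On the other hand, not every orthogonal family of rank-1 tensors can be separated by successive orthogonal splittings \cite{Bennett}.

For a tuple $w$ of nonnegative integers, define
\[
\ell(w)=\min_{1\le i\le d}\ \prod_{j\ne i}w_j .
\]
With a longest mode treated last, the TTr1SVD of a tensor of size $w$ has at most $\ell(w)$ terms. As a function of one coordinate $x$, $\ell$ has the form $\min\{\alpha,\beta x\}$ with $\alpha,\beta\ge0$. It is therefore nondecreasing and subadditive in each coordinate.

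\begin{mythm}\label{thm:rec}
Let $d\ge3$, $n=\max\{I_1,\dots,I_d\}$ and $r\ge4d^2n$. Let
\[
\cA=\sum_{j=1}^r\bs x_j^{(1)}\circ\cdots\circ\bs x_j^{(d)},\qquad\bs x_j^{(i)}\in\R^{I_i},
\]
where all entries of the vectors $\bs x_j^{(i)}$ are algebraically independent over $\mathbb Q$. Then every recursive decomposition of $\cA$ has at least
\[
\frac{\ell(I_1,\dots,I_d)}{K_d}\quad\text{terms},\qquad K_d=d(d+1)2^{d+1}.
\]
\end{mythm}

The hypothesis excludes only countably many hypersurfaces, so it holds for almost all factors. For $d=3$ we have $4d^2=36$ and $K_3=192$. We have not optimized these constants.

The proof has two parts. We first show that every large compression of $\cA$ has large CP rank, even if it is chosen with full knowledge of $\cA$. We then show that a recursive decomposition with few terms would produce a large compression of small CP rank.

\subsection{Compressions of a Generic Low-Rank Tensor}

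Put $\ell_0=d2^dn$.

\begin{mylem}\label{lem:compress}
Let $\cA$ be as in Theorem \ref{thm:rec}. If $\cA_M$ has CP rank at most $n$ over $\C$, then $\ell(w(M))<\ell_0$.
\end{mylem}
\begin{proof}
Suppose that $\ell(w)\ge\ell_0$, where $w=w(M)$. After permuting the modes, $w_1\ge\cdots\ge w_d\ge1$, so $\ell(w)=w_2\cdots w_d$. Deleting rows of $\bs M_i$ does not increase the CP rank of $\cA_M$. We may thus assume that $\bs M_i$ is a $w_i\times I_i$ matrix of full row rank. By scaling, we may also assume that one entry of $\bs M_1$ equals $1$.

For $0\le k\le d-1$, put
\[
\bs v_j^{(k)}=\bigotimes_{i=d-k+1}^d\bs M_i\bs x_j^{(i)},\qquad
D_k=\min\Big\{2dn,\ \prod_{i=d-k+1}^d\frac{w_i}{2}\Big\},
\]
so that $\bs v_j^{(0)}=1$ and $D_0=1$.

\textbf{Part I.} We prove by induction on $k$ that
\begin{equation}\label{eq:claim}
\dim\operatorname{span}\{\bs v_j^{(k)}:j\in S\}\ge D_k
\quad\text{for all } S\subseteq\{1,\dots,r\}\text{ with }|S|>4dnk .
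\end{equation}
This is clear for $k=0$. Assume it for some $k\le d-2$, and let $i=d-k$. Note that
\begin{equation}\label{eq:Dk}
w_iD_k/2\ge D_{k+1}.
\end{equation}
If $D_k<2dn$, this follows from the definition. If $D_k=2dn$, then $k\ge1$ and $w_i\ge w_{i+1}\ge2$, and it holds again.

Let $|S|>4dn(k+1)$, let $\Lambda$ be the span of the $\bs v_j^{(k+1)}$ with $j\in S$, and suppose that $\dim\Lambda<D_{k+1}$. Choose $J\subseteq S$ indexing a basis of $\Lambda$. Then $|J|<2dn$. For $j\in S$, define
\[
\Lambda_j=\{\bs b\in\C^{w_i}:\ \bs b\otimes\bs v_j^{(k)}\in\Lambda\},
\]
and call $j$ exceptional if $\dim\Lambda_j>w_i/2$.

At most $4dnk$ indices are exceptional. Otherwise, by \eqref{eq:claim}, at least $D_k$ exceptional indices would have linearly independent vectors $\bs v_j^{(k)}$. The corresponding subspaces $\Lambda_j\otimes\bs v_j^{(k)}$ of $\Lambda$ would form a direct sum of dimension larger than $w_iD_k/2$. By \eqref{eq:Dk}, this contradicts $\dim\Lambda<D_{k+1}$.

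Hence the set $G$ of nonexceptional indices in $S\setminus J$ has more than $2dn$ elements. Let $\bs x$ consist of the entries of the vectors $\bs x_j^{(i)}$, $j\in G$. Let $\mathbb F$ be generated over $\mathbb Q$ by all other entries of the factors of $\cA$. Let $\mathbb K$ be generated over $\mathbb F$ by the entries of $\bs M_i,\dots,\bs M_d$, of which there are at most $dnw_i$.

The chosen basis of $\Lambda$ has entries in $\mathbb K$, since $J$ and $G$ are disjoint. So do all vectors $\bs v_j^{(k)}$. Each $\Lambda_j$ is therefore defined by linear equations over $\mathbb K$. By the definition of $\Lambda$,
\[
\bs M_i\bs x_j^{(i)}\in\Lambda_j\qquad(j\in G).
\]
Since $\bs M_i$ is surjective, this is a linear system for $\bs x$ over $\mathbb K$ of rank
\[
\sum_{j\in G}(w_i-\dim\Lambda_j)\ge|G|\,w_i/2>dnw_i .
\]
This contradicts Lemma \ref{lem:trdeg}, and \eqref{eq:claim} is proved.

\textbf{Part II.} Since $w_2\cdots w_d\ge d2^dn$, we have $D_{d-1}=2dn$. Since $r>4dn(d-1)$, \eqref{eq:claim} shows that $\bs V=[\bs v_1^{(d-1)},\dots,\bs v_r^{(d-1)}]$ has rank at least $2dn$. Let $\bs X=[\bs x_1^{(1)},\dots,\bs x_r^{(1)}]$. With a suitable order of the columns, the mode-1 unfolding $\bs B$ of $\cA_M$ satisfies
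\[
\bs M_1\bs X\bs V^T=\bs B .
\]
This is a linear system for $\bs X$ of rank $w_1\rank(\bs V)\ge2dnw_1$.

Now let $\mathbb F$ be generated over $\mathbb Q$ by the entries of the factors in modes $2,\dots,d$. Adjoin the entries of $\bs M_1,\dots,\bs M_d$ and the entries of the vectors in a CP decomposition of $\cA_M$ with at most $n$ terms. The resulting field contains the entries of $\bs M_1$, $\bs V$ and $\bs B$. One entry of $\bs M_1$ is $1$, so this field needs at most
\[
\sum_iI_iw_i-1+n\sum_iw_i<2dnw_1
\]
generators over $\mathbb F$. This again contradicts Lemma \ref{lem:trdeg}.
\end{proof}

\subsection{Counting the Terms}

The tree may be very unbalanced and may have many zero leaves. We cut it according to the number of terms, in the manner of the tree-splitting argument for arithmetic expressions \cite{Brent}.

\begin{proof}[Proof of Theorem \ref{thm:rec}]
Fix a recursive decomposition of $\cA$. Let $s(M)$ be the number of terms at or below the node $M$, and put
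\[
f(s)=\max\{1,\ (2d+2)s/n-d\}.
\]
We show by induction on $s=s(M)$ that every node satisfies
\begin{equation}\label{eq:tree}
\ell(w(M))\le\ell_0\,f(s(M)).
\end{equation}
If $s\le n$, then $\cA_M$ has CP rank at most $n$ over $\C$, and Lemma \ref{lem:compress} gives \eqref{eq:tree}.

Let $s>n$, so that $f(s)=(2d+2)s/n-d\ge d+2$. Choose a deepest node $N$ at or below $M$ with $s(N)\ge s-n$. Write $w=w(M)$ and $w'=w(N)$. The difference $\cA_M-\cA_N$ is a sum of at most $n$ terms.

Fix a mode $i$, and let $\bs Q$ be a matrix whose kernel is the range of $\bs N_i$. Then $\cA_N\times_i\bs Q=0$, so $\cA_M\times_i\bs Q$ has CP rank at most $n$ over $\C$. This tensor is obtained from $M$ by replacing $\bs M_i$ with $\bs Q\bs M_i$, which has rank at least $(w_i-w_i')_+=\max\{w_i-w_i',0\}$. Lemma \ref{lem:compress} and monotonicity give
\[
\ell\big(w_1,\dots,w_{i-1},(w_i-w_i')_+,w_{i+1},\dots,w_d\big)<\ell_0 .
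\]
Now $w_i=\min\{w_i,w_i'\}+(w_i-w_i')_+$. Applying subadditivity and monotonicity in one coordinate after another, we obtain
\begin{equation}\label{eq:step}
\ell(w)\le\ell(w')+d\ell_0 .
\end{equation}

If $N$ is a leaf, then $\ell(w')<\ell_0$ by Lemma \ref{lem:compress}, and \eqref{eq:tree} follows from $f(s)\ge d+2$.

Otherwise let $s_1,s_2$ be the numbers of terms at or below the two children of $N$. Then $s_1+s_2\le s$, and $s_1,s_2<s-n$ by the choice of $N$. Matrix rank and $\ell$ are subadditive, so the induction hypothesis gives $\ell(w')\le\ell_0(f(s_1)+f(s_2))$. By \eqref{eq:step}, it remains to check that $d+f(s_1)+f(s_2)\le f(s)$. There are three cases.
\begin{itemize}
\item If $f(s_1)=f(s_2)=1$, the left-hand side is $d+2\le f(s)$.
\item If exactly one of the two values equals $1$, the left-hand side is at most $1+(2d+2)(s-n)/n=f(s)-d-1$.
\item If neither equals $1$, it is $(2d+2)(s_1+s_2)/n-d\le f(s)$.
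\end{itemize}
This proves \eqref{eq:tree}.

Let $L=\ell(I_1,\dots,I_d)$, and let $s$ now be the total number of terms. If $L>\ell_0$, then \eqref{eq:tree} at the root forces $f(s)>1$, and hence $L\le\ell_0(2d+2)s/n=K_ds$.

If $L\le\ell_0$, consider the $n\times L$ unfolding of $\cA$ in a longest mode. Its maximal minors are integer polynomials in the factors. They are not all identically zero, as one sees by choosing $\min\{n,L\}$ terms made of coordinate vectors and setting the others to zero. By algebraic independence the unfolding has full rank. Hence $s\ge\min\{n,L\}\ge L/K_d$.
\end{proof}

\subsection{Tensors with Invertible Factor Matrices}

In Theorem \ref{thm:rec}, the number $r$ exceeds the dimensions. For orthogonal splittings the bound persists on an open set of tensors with two invertible factor matrices. For these tensors, orthogonality alone causes the loss.

\begin{mycor}\label{cor:open}
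For every $d\ge3$ there is $c_d>0$ with the following property. For all $r\geq 1$ and $1\le m_3,\dots,m_d\le r$, there is a nonempty open set of real factors $\bs x_j^{(i)}$ for which the $r\times r\times m_3\times\cdots\times m_d$ tensor $\cA=\sum_{j=1}^r\bs x_j^{(1)}\circ\cdots\circ\bs x_j^{(d)}$ satisfies:\\
{\rm(1)} $\rank(\cA)=r$, and $\cA$ has a recursive decomposition with $r$ terms;\\
{\rm(2)} every orthogonal recursive decomposition of $\cA$ has at least $c_d\,r\,m_3\cdots m_d$ terms.
\end{mycor}
\begin{proof}
Consider the dense open set on which the first two factor matrices are invertible and all $\bs x_j^{(i)}$ are nonzero. There, a generic contraction in modes $3,\dots,d$ is an invertible matrix, so $\rank(\cA)=r$. If $\bs X$ is the first factor matrix, splitting mode 1 by the matrices $\bs X\bs e_j\bs e_j^T\bs X^{-1}$ isolates the $r$ terms. So (1) holds on this set.

Take $c_d=(8d^2)^{1-d}/K_d$. If $r<4d^2$, then $c_dm_3\cdots m_d\le1$, and (2) follows from (1). For $r\ge4d^2$ it suffices to show that (2) is an open condition that holds at some point.

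\emph{Openness.} We show that the tensors having an orthogonal recursive decomposition with at most $s$ terms form a closed set. A splitting in which one of the two projectors is zero can be removed without changing the terms. Every other splitting lowers the sum of the ranks, so the depth of the tree is bounded in terms of the size of the tensor. Given a convergent sequence of such tensors, pass to a subsequence along which the tree, the modes being split and the set of zero leaves are constant, and all projectors converge. Conditions (1)--(3) of Definition \ref{def:rec} pass to the limit, and zero leaves remain zero.

\emph{Existence.} Let $n=\lfloor r/(4d^2)\rfloor\ge r/(8d^2)$. Take a tensor as in Theorem \ref{thm:rec} with $I_1=I_2=n$ and $I_i=\min\{m_i,n\}\ge m_i/(8d^2)$ for $i\ge3$. Pad its factors with zeros. Given a recursive decomposition of the padded tensor, replace each matrix in mode $i$ by its leading $I_i\times I_i$ block. This gives a recursive decomposition of the unpadded tensor with no more terms. By Theorem \ref{thm:rec}, the number of terms is at least $nI_3\cdots I_d/K_d\ge c_d\,r\,m_3\cdots m_d$.
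\end{proof}

For $d=3$, this corollary and Lemma \ref{lem:upper} prove \eqref{eq:intro2}. For $m_3=\cdots=m_d=r$, the corollary shows that the bound $r^{d-1}$ in \eqref{eq:ttr1} is optimal among orthogonal recursive decompositions, up to a constant depending only on $d$.

\section{Conclusion}\label{sec:con}

The O-SVD can use $m$ times as many terms as the CP decomposition, where $m$ is the dimension of the slice space. When $2^{m-1}$ divides the CP rank, we have shown that every real orthogonal decomposition loses at least a factor $(m+1)/2$ in the worst case. Orthogonal recursive decompositions lose a factor of order $m$ in the worst case for all $m\le r$. Learning the transform or adapting the order of the modes may help on particular data, but within this class it improves the worst-case count by at most a constant factor.

Two questions remain open. The first is the limiting behaviour of $F(m,r)/r$ as $r\to\infty$ for fixed $m\ge3$, between the bounds $(m+1)/2$ and $m$. The second is whether $F(r,r)$ is of order $r^2$. By Corollary \ref{cor:open}, a subquadratic upper bound would require orthogonal decompositions that cannot be obtained by successive orthogonal splittings.

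\end{document}
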